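# How many second indices are needed? Sharp identification of discrete choice models with finitely many directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Lee (2019) characterize the identified set of a semiparametric discrete choice model by moment inequalities conditional on a candidate index and a second index, whose coefficient ranges over the whole parameter space. This paper asks how many second indices are needed. In a binary choice model with $q$ continuous covariates, it suffices to pair the candidate index with $q-1$ of them, one at a time, and once with the discrete covariates. These inequalities are sharp at every candidate whose decision boundary passes through the data without a discontinuity, and $q-1$ cannot be reduced. If the covariates are continuously distributed and the choice probability is merely measurable, the wrongly retained candidates whose boundary passes through the data form a set of Hausdorff dimension at most one. This bound does not depend on the number of covariates and is best possible. The characterization yields a finite-sample test with cube-root power. In the monotone single index model, the coordinate directions are sharp without any continuity or support condition. This requires a tail condition exactly when there are four or more covariates.

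**Keywords:** partial identification, conditional moment inequalities, discrete choice, monotone single index model, Hausdorff dimension

**JEL codes:** C14, C25.

## 1 Introduction

Identified sets in semiparametric discrete choice models are usually described by moment inequalities conditional on all covariates (e.g., Manski, 1988; Komarova, 2013; Blevins, 2015). Chen and Lee (2019, henceforth CL) showed that two linear indices carry the same information. The price is a search, because the coefficient of the second index must range over the entire parameter space. CL single out this search as a computational cost peculiar to their approach. In this paper we ask how much of it is necessary.

To state the question, consider the model
$$Y=1\{X'\beta\ge\varepsilon\},\tag{1.1}$$
where $X\in\mathbb R^d$, $\beta\in\Gamma$, and the $\tau$ quantile of $\varepsilon$ given $X$ is zero. The identified set is
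$$\Theta=\{b\in\Gamma: X'b\,[P(Y=1|X)-\tau]\ge0\text{ a.s.}\}.$$
For a non-empty set $S$ of non-zero vectors, which we call directions, define
$$\Theta(S)\equiv\{b\in\Gamma: X'b\,[P(Y=1|X'b,X'\gamma)-\tau]\ge0\text{ a.s. for all }\gamma\in S\}.\tag{1.2}$$
CL prove that $\Theta(\Gamma)=\Theta$. Their proof uses only the direction $\gamma=\beta$, and all of $\Gamma$ is searched because $\beta$ is unknown. Rosen and Ura (2025) use a related family of instruments for finite-sample inference. They take one direction from each cell of a hyperplane arrangement, which can have of order $n^{d-1}$ cells in a sample of size $n$. Both constructions suggest that $S$ must contain a direction close to $\beta$.

Our first result (Theorem 1) is that it need not. Suppose that the covariates are continuously distributed, that the hyperplane $x'b=0$ passes through the data, and that nothing jumps across it. Then
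$$b\in\Theta\iff X'b\,[P(Y=1|X'b,X_j)-\tau]\ge0\text{ a.s. for }j=2,\dots,d.\tag{1.3}$$
Thus the continuum of bivariate regressions can be replaced by $d-1$ regressions, each on the index and a single covariate. Discrete covariates cost one further direction.

The other results determine how far (1.3) extends. Without continuity it can fail, but only on a set of Hausdorff dimension at most one, and every dimension below one can be exceeded (Theorem 2). It supports a test with cube-root power (Theorem 3). In the monotone single index model its analog holds at every candidate, with a threshold at $d=4$ for heavy-tailed covariates (Theorem 4).

Other recent work reduces the computational burden of (1.1) by using discrete covariates and linear programming (Horowitz and Lee, 2025), or by imposing conditions under which a surrogate score is valid (Liu, Liu, Sasaki and Wan, 2026). To our knowledge, sharpness of a fixed finite set of directions has not been studied. We credit the ideas that we borrow where they are used.

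Section 2 treats the binary choice model and Section 3 removes continuity. Section 4 constructs a confidence set. Section 5 treats the monotone single index model, and Section 6 concludes. Appendix A contains the proofs and the examples showing that the results cannot be improved.

## 2 Finitely many directions for a binary choice model

Write $X=(X_1,\widetilde X)$ and $b=(b_1,\tilde b)$, and let $e_j$ be the $j$th unit vector. Let $H\equiv Y-\tau$, $m(x)\equiv E(H|X=x)$ and $\Gamma_0\equiv\{b:|b_1|=1\}$.

**Condition 1.** (i) $\beta\in\Gamma\subset\Gamma_0$. (ii) Given $\widetilde X=\tilde x$, $X_1$ has a Lebesgue density, whose value at $x_1$ we write as $f(x)$. (iii) $\operatorname{sgn}m(x)=\operatorname{sgn}(x'\beta)$ for all $x$.

**Condition 2.** (i) $X=(Z,D)$, where $Z=(X_1,\dots,X_q)$, $q\ge2$, has a Lebesgue density given $D$, and $D$ has finite support. The vector $D$ may be constant or absent. (ii) $f\le\bar f$ for a constant $\bar f$, and $E\|\widetilde X\|<\infty$.

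Condition 1 is the setting of CL. Part (iii) holds on the support of $X$ when $\varepsilon$ has a positive conditional density near zero, and we extend $m$ off the support so that it holds everywhere. Under Condition 1, $b\in\Theta$ if and only if $X'b$ and $X'\beta$ have the same sign almost surely. The next lemma restates the argument of CL.

**Lemma 1.** *Under Condition 1, $\Theta\subset\Theta(S)$ for every $S$. If $b\in\Theta(\{\gamma\})$ and $\operatorname{sgn}(X'\beta)$ is almost surely a function of $(X'b,X'\gamma)$, then $b\in\Theta$.*

We need two notions. Call $b$ **active** if
$$\liminf_{h\downarrow0}h^{-1}P(|X'b|\le h)>0.$$
This says that the decision boundary $x'b=0$ passes through the data. It involves only the distribution of $X$.

Next let $g\equiv mf$, and let $\xi_b\equiv(-b_1\widetilde X'\tilde b,\widetilde X)$ be the point of the boundary reached from $X$ by changing $X_1$. Call $b$ **regular** if, almost surely,
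$$\lim_{h\downarrow0}\frac1h\int_{-h}^h\big(|f(\xi_b+te_1)-f(\xi_b)|+|g(\xi_b+te_1)-g(\xi_b)|\big)\,dt=0.$$
It suffices that $f$ and $m$ be continuous in $x_1$ at $\xi_b$ almost surely. Finally, define
$$v(b)\equiv E[\xi_b\,g(\xi_b)]\in\mathbb R^d.$$

**Lemma 2.** *Assume Conditions 1 and 2, and let $b$ be regular.*

*(i) $b'v(b)=0$ and $\beta'v(b)=E|\xi_b'\beta\,g(\xi_b)|$.*

*(ii) If $b\in\Theta(\{\gamma\})$, then $E[w(\xi_b'\gamma)g(\xi_b)]=0$ for every Lipschitz function $w$. In particular, $\gamma'v(b)=0$.*

*(iii) If $b$ is active and $\beta'v(b)=0$, then the first $q$ components of $\beta-\beta_1b_1b$ vanish.*

The inequalities in (1.2) have opposite signs on the two sides of the boundary, so on the boundary they become equalities. Unlike inequalities, equalities can be combined across directions with coefficients of either sign. The equality for the unknown direction $\beta$ therefore follows from those for a basis.

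Under smoothness, $v(b)$ is the gradient of the population maximum score objective (Kim and Pollard, 1990). Part (i) is then a version of the absence of spurious stationary points, which Diakonikolas, Kontonis, Tzamos and Zarifis (2020) exploited in learning halfspaces.

Choose a direction $\gamma_D$ whose first $q$ components are zero and such that $X'\gamma_D$ determines $D$. Let
$$S_*\equiv\{e_2,\dots,e_q,\gamma_D\},$$
omitting $\gamma_D$ when $D$ is constant or absent. Conditioning on $(X'b,X'\gamma)$ is the same as conditioning on $(X'b,X'(b+t\gamma))$ for $t\neq0$. Hence, for $b$ in the relative interior of $\Gamma$, the inequalities for $S_*$ are among those of CL.

**Theorem 1.** *Assume Conditions 1 and 2.*

*(i) If $b\in\Gamma$ is active and regular, then $b\in\Theta(S_*)$ if and only if $b\in\Theta$.*

*(ii) Lebesgue almost every $b\in\Gamma_0$ is regular. Hence the active elements of $\Theta(S_*)\setminus\Theta$ form a null set.*

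*(iii) Suppose that $D$ is absent. If $S\cup\{b\}$ spans $\mathbb R^d$, then (i) holds with $S$ in place of $S_*$. If it does not, there is a probit model with normal covariates in which $b$ is active and regular and $b\in\Theta(S)\setminus\Theta$.*

If $f$ and $m$ are continuous in $x_1$ and $f>0$, every $b$ is active and regular, so that $\Theta(S_*)=\Theta$.

The same equality holds in the partially identified simulation design of CL. There $\widetilde X$ is uniform on $[-1,1]^{d-1}$, $f(x)=1\{0<x_1\operatorname{sgn}(x_2)<1\}$, $m$ is continuous and $b_1=1$. A value $b\notin\Theta$ has $b_2<0$ or $b_k\ne0$ for some $k\geq3$. It is regular because $-\widetilde X'\tilde b$ avoids $\{0,\pm1\}$ almost surely, and it is active because $f(\xi_b)=1$ with positive probability. So $d-1$ fixed directions replace the random search over $\gamma$ in that design.

For inactive $b$ no finite $S$ is sharp in general (Example 2 of Appendix A.2). When the supports are connected, however, the finite family still determines the entire identified set.

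**Corollary 1.** *Assume Conditions 1 and 2. For each value $c$ of $D$, let the density of $Z$ given $D=c$ be continuous and positive on a connected open set $U_c$ and zero elsewhere. Let $\Gamma_C$ be the set of $b\in\Gamma$ such that $(z,c)'b=0$ for some $c$ and some $z\in U_c$. Suppose that every $b\in\Gamma_C\setminus\Theta$ is regular. Then*
$$\Theta=\begin{cases}\Theta(S_*)\cap\Gamma_C&\text{if this set is non-empty,}\\ \Theta(S_*)&\text{otherwise.}\end{cases}$$

The proof of Theorem 1(i) uses only that $H$ is bounded and that its conditional mean has the sign of a linear index. The ordered, multinomial and panel models in Section 3 of CL each consist of finitely many restrictions of this form. Theorem 1(i) therefore applies to each restriction whose regressor vector satisfies Conditions 1 and 2.

## 3 General results without continuity

Quantile independence places no smoothness on the choice probability. This section gives the exact size of the failure of (1.3) when $m$ and $f$ are only measurable. Let $S_0\equiv\{e_2,\dots,e_d\}$, and let $\Sigma(S)$ be the set of active elements of $\Theta(S)\setminus\Theta$.

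**Condition 3.** (i) $f\le\bar f$ and $E\|\widetilde X\|^2<\infty$. (ii) For some $C_0$, $P(|\widetilde X'a|\le r)\le C_0r$ for all $r>0$ and all unit vectors $a$.

Part (ii) holds, for instance, if $\widetilde X$ has a bounded density and bounded support, or consists of such a vector and an intercept. Write $\dim_H$ for Hausdorff dimension.

**Theorem 2.** *(i) Under Conditions 1 and 3, $\dim_H\Sigma(S_0)\le1$.*

*(ii) Let $d\ge3$ and $\Gamma=\Gamma_0$. For every finite $S$ and every $a<1$, there is a model satisfying Conditions 1–3, in which $X$ has a density and convex support, such that $\dim_H\Sigma(S)>a$.*

The parameter space has dimension $d-1$, yet the bound in (i) is one for every $d$. A spurious value requires $g$ to jump across its boundary at all small scales, and a square integrable function cannot do so across too many hyperplanes. The proof uses the energy method of Kaufman (1968); see Oberlin (2008) for related estimates on restricted Radon transforms.

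Part (ii) shows that regularity cannot be dropped from Theorem 1(i), however many directions are used. It also shows that the spurious values need not be countable. In our example they contain a Cantor set.

## 4 A $(1-\alpha)$ level confidence set based on the coordinate directions

Since Lemma 2 works at the boundary, one might fear that the reduction costs power. We show that it retains the cube-root rate.

Let $(Y_i,X_i)_{i=1}^n$ be a random sample, let $d\ge2$, and assume $|X_j|\le1$ for $j\ge2$. For $0<\alpha<1$ set
$$\ell\equiv\log(4d/\alpha),\qquad h_n\equiv(\ell/n)^{1/3}.$$
For $j\in\{2,\dots,d\}$ and $s,\sigma\in\{-1,1\}$, let
$$a_i\equiv\sigma(1+sX_{ij})\,1\{0<\sigma X_i'b\le h_n\}.$$
Include $b\in\Gamma$ in $\widehat\Theta$ if and only if, for all $4(d-1)$ choices of $(j,s,\sigma)$,
$$\sum_{i=1}^na_i(Y_i-\tau)\ge-\Big(\frac\ell2\sum_{i=1}^na_i^2\Big)^{1/2}.\tag{4.1}$$
Testing one value of $b$ takes $O(nd)$ operations and involves no optimization.

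**Theorem 3.** *Assume Condition 1.*

*(i) For every $n$ and every $b\in\Theta$, $P(b\in\widehat\Theta)\ge1-\alpha$.*

*(ii) Suppose that $f\le\bar f$ and that $E|g(\xi_b+te_1)-g(\xi_b)|\le K|t|$ for $|t|\le h_n$. Let $0<\alpha'<1$. If*
$$\max_{j\ge2}|v_j(b)|\ge\Big(K+4\sqrt{\bar f/\alpha'}\Big)\Big(\frac{\log(4d/\alpha)}n\Big)^{1/3},$$
*then $P(b\notin\widehat\Theta)\ge1-\alpha'$.*

Under Condition 2 with $D$ absent, Lemma 2 shows that the left-hand side is positive for every active and regular $b\ne\pm\beta$.

For local alternatives, suppose that $b_1=\beta_1$ and $\beta'v(b)\ge c\|b-\beta\|^2$, which is the usual curvature condition on the score. If $b-\beta$ has $k$ non-zero entries, the identity $\beta'v(b)=(\beta-b)'v(b)$ gives $\max_{j\ge2}|v_j(b)|\ge c\|b-\beta\|/\sqrt k$. The test thus detects deviations of order $\sqrt k(\log d/n)^{1/3}$. For fixed $d$ this is the rate of the maximum score estimator.

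Finite-sample validity through conditioning on the covariates follows Rosen and Ura (2025). Their inequalities are sharp without continuity. Theorem 3 gives up that property in exchange for a number of inequalities that is linear in $d$.

## 5 Application to the monotone single index model

Now let $d\ge2$, $E|Y|<\infty$ and
$$E(Y|X)=G(X'\beta),\tag{5.1}$$
where $G:\mathbb R\to\mathbb R$ is unknown and strictly increasing. Let $(Y^*,X^*)$ be an independent copy of $(Y,X)$. The identified set is
$$\Theta_M\equiv\{b\in\Gamma:(X-X^*)'b\,[E(Y|X)-E(Y^*|X^*)]\ge0\text{ a.s.}\}.$$
Let $\Theta_M(S)$ be the set of $b\in\Gamma$ such that, for all $\gamma\in S$,
$$(X-X^*)'b\,[E(Y|X'b,X'\gamma)-E(Y^*|X^{*\prime}b,X^{*\prime}\gamma)]\ge0\text{ a.s.}$$

**Condition 4.** $\beta\in\Gamma$, and $X'b$ has no atoms for any $b\in\Gamma$.

Theorem 2 of CL states that $\Theta_M(\Gamma)=\Theta_M$ under this condition.

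**Theorem 4.** *(i) Assume (5.1) and Condition 4. Suppose that either $d\le3$ or*
$$\liminf_{t\to\infty}\,t\,E[(1+|Y|)1\{\|X\|>t\}]=0.\tag{5.2}$$
*If $b\in\Gamma$ and $S\cup\{b\}$ spans $\mathbb R^d$, then $b\in\Theta_M(S)$ if and only if $b\in\Theta_M$. In particular, $\Theta_M(S_0)=\Theta_M$ when $\Gamma\subset\Gamma_0$.*

*(ii) Let $d\ge4$ and $\Gamma=\Gamma_0$. For every finite $S$ and every $b\in\Gamma$, there is a probit model in which $X$ has a density, $P(\|X\|>t)=O(1/t)$, and $b\in\Theta_M(S)\setminus\Theta_M$.*

Part (i) allows discrete covariates, disconnected supports and discontinuous links. For binary $Y$, condition (5.2) holds whenever $P(\|X\|>t)=o(1/t)$, and (ii) shows that $o$ cannot be replaced by $O$. The example for (ii) also shows that the moment condition in Theorem 1 cannot be dropped when $d\ge4$. Example 1 shows that spanning is necessary here as well.

With finite moments, the last step of the proof of (i) is the monotonicity argument behind the Isotron of Kalai and Sastry (2009) and the score equation of Balabdaoui, Groeneboom and Hendrickx (2019). It also resembles the uniqueness of additive sets in tomography (Fishburn, Lagarias, Reeds and Shepp, 1990).

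The threshold at $d=4$ reflects a known difference between sums of two and of three non-integrable variables (Simons, 1977; Chen and Shepp, 1983; Puccetti, Rigo, Wang and Wang, 2017). Lemma 3 below extends the Chen–Shepp phenomenon to arbitrarily many projections with prescribed centers.

## 6 Conclusions

The second index of CL need not be searched for. At active and regular candidates, a basis of directions is necessary and sufficient when the covariates are continuously distributed, and discrete covariates add one direction. With connected supports these directions determine the whole identified set. Discontinuities leave an exceptional set of dimension at most one, and in the monotone single index model only heavy tails can defeat a basis.

We have not examined the test of Section 4 by simulation. Its critical values are conservative, and calibrating them is a natural topic for further work.

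## A Appendix

### A.1 Proofs

We repeatedly use the following identity. For $\sigma=\pm1$ and any $\phi$ for which the left-hand side exists,
$$E[\phi(X)1\{0<\sigma X'b\le h\}]=E\int_0^h(\phi f)(\xi_b+\sigma b_1te_1)\,dt.\tag{A.1}$$

**Proof of Lemma 1.** If $b\in\Theta$, then $X'b\,m(X)\ge0$ almost surely. Conditioning on $(X'b,X'\gamma)$ gives $b\in\Theta(\{\gamma\})$.

Now let $\operatorname{sgn}(X'\beta)$ be a function of $(X'b,X'\gamma)$. Then
$$E(H|X'b,X'\gamma)=\operatorname{sgn}(X'\beta)\,E(|m(X)|\mid X'b,X'\gamma),$$
and the last factor is positive almost surely. So $b\in\Theta(\{\gamma\})$ implies that $X'b\operatorname{sgn}(X'\beta)\ge0$ almost surely. ∎

**Proof of Lemma 2.** Part (i) holds because $\xi_b'b=0$ and $x'\beta\,g(x)\ge0$.

For (ii), it suffices to consider $w\ge0$. Since $E(H|X'b,X'\gamma)$ is non-negative when $X'b>0$ and non-positive when $X'b<0$, (A.1) gives, for $\sigma=\pm1$,
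$$\begin{aligned}0&\le\sigma h^{-1}E[Hw(X'\gamma)1\{0<\sigma X'b\le h\}]\\&=\sigma E\Big[\frac1h\int_0^hw(\xi_b'\gamma+\sigma b_1\gamma_1t)\,g(\xi_b+\sigma b_1te_1)\,dt\Big].\end{aligned}$$
By regularity, the term in brackets converges almost surely to $w(\xi_b'\gamma)g(\xi_b)$ as $h\downarrow0$. For $h\le1$ it is bounded by a multiple of $1+\|\widetilde X\|$. Dominated convergence gives $\sigma E[w(\xi_b'\gamma)g(\xi_b)]\ge0$ for both signs $\sigma$.

For (iii), regularity and (A.1) give $h^{-1}P(|X'b|\le h)\to2Ef(\xi_b)$. As $b$ is active, the event $\{f(\xi_b)>0\}$ has positive probability. By (i) and Condition 1(iii), $\xi_b'\beta=0$ almost surely on this event. With $\kappa\equiv\beta_1b_1$, the first component of $\beta-\kappa b$ is zero and
$$\xi_b'\beta=\xi_b'(\beta-\kappa b)=\widetilde X'(\tilde\beta-\kappa\tilde b).$$
Because $(X_2,\dots,X_q)$ has a density given $D$, this variable can vanish with positive probability only if its coefficients on $X_2,\dots,X_q$ are zero. ∎

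**Proof of Theorem 1.** (i) One implication is Lemma 1. For the other, let $b\in\Theta(S_*)$. Lemma 2(ii) gives $v_j(b)=0$ for $2\le j\le q$.

Each component of $D$ is a Lipschitz function of the finitely valued variable $X'\gamma_D$, or is constant. Lemma 2(ii) therefore also gives $v_j(b)=0$ for $j>q$. Since $b'v(b)=0$ and $b_1\ne0$, we obtain $v(b)=0$.

By Lemma 2(iii), $X'\beta$ is a function of $(X'b,D)$. Lemma 1, applied with $\gamma_D$, or with $e_2$ if $\gamma_D$ is omitted, gives $b\in\Theta$.

(ii) Fix $\tilde x\ne0$ and $b_1$. By the Lebesgue differentiation theorem, almost every $x_1$ is a Lebesgue point of both $f(\cdot,\tilde x)$ and $g(\cdot,\tilde x)$. Hence $-b_1\tilde x'\tilde b$ is such a point for almost every $\tilde b$. Since $\widetilde X\ne0$ almost surely, Fubini's theorem gives the claim.

(iii) If $S\cup\{b\}$ spans $\mathbb R^d$ and $b\in\Theta(S)$, Lemma 2(i) and (ii) give $v(b)=0$. Then $\beta=\pm b$ by Lemma 2(iii), and Lemma 1 gives $b\in\Theta$. The converse is Example 1. ∎

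**Proof of Corollary 1.** If $b\in\Gamma_C$, some conditional density is bounded below on a ball centered on the boundary of $b$. So $b$ is active, and $X'b$ takes both signs with positive probability given that value of $D$. Conversely, if $X'b$ takes both signs given some value of $D$, connectedness gives $b\in\Gamma_C$.

All elements of $\Theta$ induce the same signs almost surely. Hence either $\Theta\subset\Gamma_C$ or $\Theta\cap\Gamma_C=\emptyset$. In the first case Theorem 1(i) gives $\Theta(S_*)\cap\Gamma_C=\Theta$, which contains $\beta$. In the second case $\operatorname{sgn}(X'\beta)$ is a function of $D$. Lemma 1 then gives $\Theta(S_*)=\Theta$, which does not meet $\Gamma_C$. ∎

**Proof of Theorem 2(i).** We may take $\Gamma=\Gamma_0$. Let $B$ be the set of active elements of $\Theta(S_0)$. We show that $\dim_HB\le1$.

The set $\Theta(S_0)$ is closed, because it is defined by the inequalities $E[H\arctan(X'b)\,w(X'b,X_j)]\ge0$ for bounded continuous $w\ge0$. The active values form a Borel set, because $P(|X'b|\le h)$ is continuous in $(b,h)$. So $B$ is Borel.

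Suppose that $\dim_HB>1$. By Frostman's lemma (Mattila, 1995, Chapter 8), a Borel set of dimension greater than one carries a compactly supported probability measure $\mu$ with
$$I(\mu)\equiv\iint\|b-b^*\|^{-1}\,d\mu(b)\,d\mu(b^*)<\infty.$$
Take such a measure on $B$. By restricting it, we may assume that $b_1$ is constant on its support.

Let $\nu$ be the product of Lebesgue measure for $x_1$ and the law of $\widetilde X$. For $\sigma=\pm$ define
$$A_h^\sigma u(b)\equiv h^{-1}\int u(x)1\{0<\sigma x'b\le h\}\,d\nu(x).$$

*Step 1: a bound that is uniform in $h$.* For fixed $\tilde x$, the slabs $\{0<\sigma x'b\le h\}$ and $\{0<\sigma x'b^*\le h\}$ are intervals of length $h$ in $x_1$. They meet only if $|\tilde x'(\tilde b-\tilde b^*)|\le h$. By Condition 3(ii), their intersection has $\nu$-measure at most $C_0h^2/\|b-b^*\|$.

Thus $\Psi(x)\equiv h^{-1}\mu\{b:0<\sigma x'b\le h\}$ satisfies $\int\Psi^2d\nu\le C_0I(\mu)$. By the Cauchy–Schwarz inequality,
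$$\|A_h^\sigma u\|_{L^1(\mu)}\le\int|u|\Psi\,d\nu\le(C_0I(\mu))^{1/2}\|u\|_{L^2(\nu)}.\tag{A.2}$$

*Step 2: the two sides of the boundary agree.* If $u$ is continuous with compact support, then $A_h^+u-A_h^-u\to0$ uniformly in $b$ as $h\downarrow0$. Such functions are dense in $L^2(\nu)$. By (A.2),
$$\|A_h^+u-A_h^-u\|_{L^1(\mu)}\to0\quad\text{for all }u\in L^2(\nu).\tag{A.3}$$

*Step 3: the inequalities become equalities.* Let $u=\max(\pm x_j,0)\,g$ with $j\ge2$. Then $\|u\|_{L^2(\nu)}^2\le\bar fEX_j^2<\infty$. For $b\in\Theta(S_0)$ we have $A_h^+u(b)\ge0\ge A_h^-u(b)$, so that $|A_h^\sigma u|\le A_h^+u-A_h^-u$. By (A.3), $A_h^\sigma(x_jg)\to0$ in $L^1(\mu)$.

Let $\rho(x)\equiv x'\beta\,m(x)\ge0$ and $\kappa\equiv\beta_1b_1$. Since $x'\beta=\kappa x'b+\tilde x'(\tilde\beta-\kappa\tilde b)$,
$$0\le A_h^\sigma(\rho f)(b)\le h\bar f+\sum_{j\ge2}|\beta_j-\kappa b_j|\,|A_h^\sigma(x_jg)(b)|.$$
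As $\mu$ has compact support, $A_h^\sigma(\rho f)\to0$ in $L^1(\mu)$.

*Step 4: contradiction.* For $\delta>0$ we have $f\le\delta^{-1}\rho f+f1\{\rho\le\delta\}$. Step 3 and (A.2) give
$$\limsup_{h\downarrow0}\|A_h^\sigma f\|_{L^1(\mu)}\le\big(C_0I(\mu)\,\bar f\,P(\rho(X)\le\delta)\big)^{1/2}.$$
The right-hand side tends to zero with $\delta$, because $\rho(X)>0$ almost surely. Hence $\int h^{-1}P(|X'b|\le h)\,d\mu(b)\to0$. By Fatou's lemma, $\mu$-almost every $b$ is inactive. This contradicts $\mu(B)=1$. ∎

Theorem 2(ii) is proved in Example 3.

**Proof of Theorem 3.** Write $H_i\equiv Y_i-\tau$ and $h\equiv h_n$.

(i) Let $b\in\Theta$. Given the covariates, the variables $a_iH_i$ are independent, have non-negative means, and lie in intervals of length $|a_i|$. By Hoeffding's (1963) inequality, each inequality in (4.1) fails with probability at most $e^{-\ell}=\alpha/(4d)$. The union bound gives the claim.

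(ii) Choose $j\geq 2$ to maximize $|v_j(b)|$. One of the two numbers $E[(1\pm X_j)g(\xi_b)]$ has absolute value at least $|v_j(b)|$. So we can choose $s$ and $\sigma$ with $\sigma E[(1+sX_j)g(\xi_b)]\le-|v_j(b)|$. Let $c\equiv(\bar f/\alpha')^{1/2}$. By (A.1),
$$E(a_iH_i)\le-h|v_j(b)|+Kh^2\le-4ch^2,\qquad Ea_i^2\le4\bar fh.$$
By the inequalities of Markov and Chebyshev, with probability at least $1-\alpha'$,
$$\sum_ia_i^2\le8c^2nh\quad\text{and}\quad\sum_ia_iH_i\le-4cnh^2+(8c^2nh)^{1/2}.$$
Now $(\ell nh)^{1/2}=nh^2$ and $\ell>2$. On this event the left-hand side of (4.1) is therefore strictly below $-2cnh^2$, while the right-hand side is at least $-2cnh^2$. ∎

**Proof of Theorem 4(i).** The inclusion $\Theta_M\subset\Theta_M(S)$ follows by iterated expectations, as in CL. Conversely, let $b\in\Theta_M(S)$ and $T\equiv X'b$. Put $k\equiv d-1$, and choose $\gamma_1,\dots,\gamma_k\in S$ that form a basis together with $b$.

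*Step 1: the bivariate regressions depend on $T$ only.* Let $Q_j\equiv E(Y|T,X'\gamma_j)$. The support of $(T,Q_j)$ contains no two points $(t,y)$ and $(t^*,y^*)$ with $(t-t^*)(y-y^*)<0$. Otherwise small neighborhoods of these points would violate the inequality for $\gamma_j$ with positive probability.

The convex hulls of the vertical sections of the support therefore have disjoint interiors, so only countably many sections contain more than one point. Since $T$ has no atoms, $Q_j$ is almost surely a non-decreasing function of $T$. Thus, for a non-decreasing $\psi$,
$$Q_j=E(Y|T)=\psi(T)\quad\text{a.s. for }j=1,\dots,k.$$
It follows that $R\equiv G(X'\beta)-\psi(T)$ satisfies $E(R|T,X'\gamma_j)=0$ for each $j$.

*Step 2: an additive function with the sign of $R$.* Almost surely $\inf G<\psi(T)<\sup G$. So $a(T)\equiv\sup\{s:G(s)\le\psi(T)\}$ is finite and non-decreasing in $T$. Let $V\equiv X'\beta-a(T)$. As $G$ is strictly increasing, $RV>0$ whenever $V\ne0$.

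Write $\beta=c_0b+\sum_jc_j\gamma_j$, and put
$$V_1\equiv c_1X'\gamma_1+c_0T-a(T),\qquad V_j\equiv c_jX'\gamma_j\quad(j\ge2).$$
Then $V=\sum_jV_j$, and by Step 1, $E[R\,w(T,V_j)]=0$ for every bounded measurable $w$.

*Step 3: $V=0$ almost surely.* If $d\le3$, then $k\le2$ and $\sum_j\arctan V_j$ has the sign of $V$. So $E[R\sum_j\arctan V_j]=0$ forces $V=0$.

Assume instead (5.2). Let $A\equiv\{|T|+|a(T)|+|\psi(T)|\le N\}$ and $B_t\equiv\{\max_j|V_j|\le t\}$. Let $[y]_t$ denote $y$ clipped to $[-t,t]$. From $E[1_AR\sum_j[V_j]_t]=0$ we obtain
$$E[1_{A\cap B_t}RV]\le kt\,E[1_{A\setminus B_t}|R|].$$
On $A$ we have $\max_j|V_j|\le C(1+\|X\|)$ for a constant $C$, and $|R|\le N+E(|Y|\mid X)$. With $t=C(1+r)$, the right-hand side is thus at most
$$kC(1+r)\,E[(N+|Y|)1\{\|X\|>r\}].$$
By (5.2), this tends to zero along a sequence $r\to\infty$. Monotone convergence gives $E[1_ARV]=0$, and letting $N\to\infty$ gives $V=0$.

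Hence $X'\beta=a(X'b)$ almost surely with $a$ non-decreasing, which implies $b\in\Theta_M$. ∎

Theorem 4(ii) is proved in Example 4.

### A.2 Examples showing that the results cannot be improved

Throughout, $\tau=1/2$, $\Gamma=\Gamma_0$, and $\Phi$ is the standard normal distribution function. A probit model is (1.1) with $\varepsilon$ standard normal and independent of $X$. It satisfies (5.1) with $G=\Phi$.

#### Example 1: A spanning set is necessary

Let $u\ne0$ be orthogonal to $S\cup\{b\}$, with $|u_1|<1$. Consider the probit model with $X\sim N(0,I_d)$ and $\beta=(b+u)/|b_1+u_1|$. Every parameter value is active and regular.

For $\gamma\in S$, the variable $X'u$ is a centered normal independent of $(X'b,X'\gamma)$. Hence $P(Y=1|X'b,X'\gamma)=\Phi(cX'b)$ for some $c>0$, and $b$ belongs to both $\Theta(S)$ and $\Theta_M(S)$. It belongs to neither $\Theta$ nor $\Theta_M$, because it is not proportional to $\beta$.

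#### A construction used in Examples 2 and 3

Let $d\ge3$ and let $S$ be finite. Choose $u\neq0$ with $u_1=0$ that is not proportional to any $\gamma\in S$. Then choose $\beta$ with $\beta_1=1$ outside the finitely many planes $\operatorname{span}(u,\gamma)$. No element of $S$ lies in $\operatorname{span}(\beta,u)$.

Extend $u$ to a basis $u,w_1,\dots,w_{d-2}$ of $\{x:x_1=0\}$. We specify the law of $X$ through the coordinates
$$L\equiv X'\beta,\qquad T\equiv X'u,\qquad W_k\equiv X'w_k.$$
Each $\gamma\in S$ gives $X'\gamma=a_\gamma L+c_\gamma T+\theta_\gamma'W$ with $\theta_\gamma\ne0$.

Let the $W_k$ be independent of each other and of $(L,T)$, with density $p(t)=(\delta/2)e^{-\delta|t|}$. Convolution preserves a Lipschitz bound on the logarithm of a density. So the density $p_\gamma$ of $\theta_\gamma'W$ satisfies
$$|\log p_\gamma(y+t)-\log p_\gamma(y)|\le\delta|t|/\|\theta_\gamma\|_\infty.\tag{A.4}$$

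#### Example 2: No finite set is sharp at inactive values

Let $b=\beta+u$. Let $L$ have density $f_L(l)=e^{-|l-1|}/2$, and let $X'b=L+T$ be uniform on $[1,2]$ and independent of $L$. In the probit model, Conditions 1 and 2 hold and $b$ is regular but inactive. Also $b\notin\Theta$, since $P(L<0)>0$.

Given $(X'b,X'\gamma)$, the density of $L$ is proportional to $f_L(l)\omega(l)$. By (A.4), $|\log\omega(l)|\le C\delta|l|$, with $C$ independent of $\delta$ and of the conditioning values. By dominated convergence, as $\delta\to0$,
$$\int[\Phi(l)-1/2]f_L(l)\omega(l)\,dl\to E\Phi(L)-1/2>0,$$
uniformly in the conditioning values. Hence $b\in\Theta(S)$ for small $\delta$.

#### Example 3: Spurious values can have any dimension below one

*The Cantor set.* For $0<\varrho<1/2$, let $\Lambda\subset[-2,-1]$ be obtained by repeatedly keeping the two end subintervals of relative length $\varrho$. Its dimension is $\log2/\log(1/\varrho)$, which exceeds $a$ when $\varrho$ is close to $1/2$.

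With $\eta\equiv\varrho(1-2\varrho)/3$, every bounded interval $I$ contains an open interval of length $\eta|I|$ that misses $\Lambda$. This is clear if $|I|>3$ or if the middle third of $I$ misses $\Lambda$. Otherwise $I$ contains a construction interval of length at least $\varrho|I|/3$, and hence its central gap.

Let $\Delta(y)$ be the distance from $y$ to $\Lambda$. Let $F=\Delta'$ where the derivative exists and $F=0$ elsewhere, so that $|F|\le1$. For $\lambda\in\Lambda$ and $s\ne0$, integration by parts gives
$$\int_0^\infty\frac{F(\lambda+sr)}{1+r^2}\,dr=\frac1s\int_0^\infty\Delta(\lambda+sr)\frac{2r}{(1+r^2)^2}\,dr.$$
The boundary terms vanish because $0\le\Delta(\lambda+sr)\le|s|r$. The gap between $\lambda+s$ and $\lambda+2s$ gives $\int_1^2\Delta(\lambda+sr)\,dr\ge\eta^2|s|/4$. Also $2r/(1+r^2)^2\ge4/25$ on $[1,2]$. Therefore
$$\operatorname{sgn}(s)\int_0^\infty\frac{F(\lambda+sr)}{1+r^2}\,dr\ge\frac{\eta^2}{25}.\tag{A.5}$$

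*The model.* Put $M\equiv50/\eta^2$. Let $L$ be uniform on $[-M,M]$, and let $T$ be independent of $L$ with density $p$. Define
$$m(L,T)\equiv\frac14\operatorname{sgn}(L)+\frac18\,1\{L>0\}\frac{F(T/L)}{1+L^2}.$$
This function has the sign of $L$, and $|m|\le3/8$. It is generated by (1.1) when $\varepsilon$ given $X$ is centered normal with standard deviation $L/\Phi^{-1}(1/2+m)$, taken to be one if $L=0$.

The support of $X$ is a slab. Since $\widetilde X$ is an invertible linear function of $(T,W)$, we have $f\le1/(2M)$. Each $\widetilde X'a$ with $\|a\|=1$ is a combination of the independent variables $T,W_k$ whose largest coefficient is bounded away from zero, so its density is bounded uniformly in $a$. Thus Conditions 1–3 hold.

*The spurious values.* For $\lambda\in\Lambda$ let $b_\lambda\equiv\beta+u/|\lambda|$, so that $X'b_\lambda=(T-\lambda L)/|\lambda|$. This value is active. It is not in $\Theta$, because $L>0>T-\lambda L$ with positive probability.

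Fix $s\ne0$. The term $\operatorname{sgn}(l)$ integrates to zero, and the substitution $r=1/l$ gives
$$J\equiv\int_{-M}^Mm(l,s+\lambda l)\,dl=\frac18\int_{1/M}^\infty\frac{F(\lambda+sr)}{1+r^2}\,dr.$$
By (A.5), $\operatorname{sgn}(s)J\ge(\eta^2/25-1/M)/8=\eta^2/400$.

Given $T-\lambda L=s$ and $X'\gamma=y$, the density of $L$ on $[-M,M]$ is proportional to
$$\omega(l)\equiv p(s+\lambda l)\,p_\gamma\big(y-a_\gamma l-c_\gamma(s+\lambda l)\big).$$
By (A.4), $|\log(\omega(l)/\omega(0))|\le C\delta M$, with $C$ independent of $\delta,s,y,\lambda$ and $\gamma\in S$. Hence
$$\Big|\int_{-M}^Mm(l,s+\lambda l)\frac{\omega(l)}{\omega(0)}\,dl-J\Big|\le M(e^{C\delta M}-1).$$
Choose $\delta$ so that this bound is less than $\eta^2/400$. Then $E(H|X'b_\lambda,X'\gamma)$ has the sign of $X'b_\lambda$ for all $\lambda\in\Lambda$ and $\gamma\in S$.

Thus $\Sigma(S)$ contains $\{b_\lambda:\lambda\in\Lambda\}$, which is a bi-Lipschitz image of $\Lambda$. This proves Theorem 2(ii). ∎

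#### Example 4: Cauchy tails defeat every finite set when $d\ge4$

**Lemma 3.** *Let $\theta_1,\dots,\theta_N$ be non-zero, pairwise non-proportional vectors of the same dimension, and let $a_1,\dots,a_N$ be real numbers. There are constants $\rho_j\ge0$ and a random vector $W^0$ such that $P(\|W^0\|>t)=O(1/t)$ and*
$$E\exp(ir\theta_j'W^0)=\exp(-\rho_j|r|-ia_jr)\quad\text{for all }r\in\mathbb R\text{ and all }j.$$

**Proof.** Let $\phi(y)\equiv y\log|y|$, with $\phi(0)=0$. The totally skewed 1-stable law has characteristic function $\exp(-|r|-2i\phi(r)/\pi)$ and tails of order $O(1/t)$ (Samorodnitsky and Taqqu, 1994, Chapter 1). Let $\zeta_1,\zeta_2,\zeta_3$ be independent with this law. For vectors $s$ and $s^*$, put
$$U\equiv s\zeta_1+s^*\zeta_2-(s+s^*)\zeta_3.$$
We have $\phi(ry)=r\phi(y)+y\phi(r)$, and the three coefficients of $U$ sum to zero. So $\theta_j'U$ has a characteristic function of the required form, with $a_j$ replaced by
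$$k_j(s,s^*)\equiv\frac2\pi\big[\phi(\theta_j's)+\phi(\theta_j's^*)-\phi(\theta_j's+\theta_j's^*)\big].$$

We claim that the vectors $(k_j(s,s^*))_{j\le N}$ span $\mathbb R^N$. If not, there is $c\ne0$ such that $s\mapsto\sum_jc_j\phi(\theta_j's)$ is additive. Being continuous, this function is linear. Take $j$ with $c_j\ne0$, and take a point that is orthogonal to $\theta_j$ and to no other $\theta_k$. At that point the $j$th term is not differentiable, while all the others are smooth. This is a contradiction.

So $(a_j)_{j\le N}$ is a finite linear combination of such vectors. The same linear combination of independent vectors $U$ gives $W^0$. ∎

Now fix $b$ and a finite $S$. Directions that span the same plane with $b$ give the same inequality. Directions proportional to $b$ will be covered by (A.6) below. We may therefore assume that $S=\{\gamma_1,\dots,\gamma_N\}$, where $b,\gamma_j$ are linearly independent for each $j$, and $b,\gamma_j,\gamma_k$ are linearly independent for $j\ne k$.

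Each $\operatorname{span}(b,\gamma_j,\gamma_k)$, including those with $j=k$, meets $\{x:x_1=0\}$ in dimension at most two. Since $d\ge4$, we can choose $u$ with $u_1=0$ outside all these spans. Set $\beta\equiv b+u$, and extend $u$ to a basis $u,w_1,\dots,w_{d-2}$ of $\{x:x_1=0\}$.

In this example put $T\equiv X'b$, $L\equiv X'u$ and $W_k\equiv X'w_k$, and write
$$X'\gamma_j=c_jT+a_jL+\theta_j'W.$$
By the choice of $u$, the $\theta_j$ are non-zero and pairwise non-proportional.

Let $T$ be standard normal and $L$ uniform on $[-1,1]$. Let $W^1$ and $W^2$ be copies of the vector in Lemma 3, and let $W^3$ be a standard normal vector. Take all five to be independent. Following the interpolation in Example 2.5 of Puccetti et al. (2017), put
$$W\equiv\frac{1+L}2W^1-\frac{1-L}2W^2+W^3.$$
Then $X$ has a density and $P(\|X\|>t)=O(1/t)$. Given $L$, the characteristic function of $a_jL+\theta_j'W$ is
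$$\exp(-\rho_j|r|-\|\theta_j\|^2r^2/2),$$
which does not depend on $L$. Hence $L$ is independent of $(X'b,X'\gamma_j)$ for each $j$. In the probit model with $X'\beta=T+L$ we obtain
$$P(Y=1|X'b,X'\gamma_j)=\frac12\int_{-1}^1\Phi(T+l)\,dl=P(Y=1|X'b).\tag{A.6}$$
This is strictly increasing in $T$ and equals $1/2$ at $T=0$. So $b$ belongs to both $\Theta_M(S)$ and $\Theta(S)$. It belongs to neither $\Theta_M$ nor $\Theta$, because $(T,L)$ has support $\mathbb R\times[-1,1]$. This proves Theorem 4(ii).

Finally, $f(x)=\Phi'(x'b)$ in this model, so $b$ is active and regular. Every assumption of Theorem 1 holds except $E\|\widetilde X\|<\infty$. ∎

## References

Balabdaoui, F., P. Groeneboom and K. Hendrickx (2019): "Score estimation in the monotone single-index model," *Scandinavian Journal of Statistics*, 46, 517–544.

Blevins, J. R. (2015): "Non-standard rates of convergence of criterion-function-based set estimators for binary response models," *Econometrics Journal*, 18, 172–199.

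Chen, L.-Y. and S. Lee (2019): "Breaking the curse of dimensionality in conditional moment inequalities for discrete choice models," *Journal of Econometrics*, 210, 482–497.

Chen, R. and L. A. Shepp (1983): "On the sum of symmetric random variables," *American Statistician*, 37, 237.

Diakonikolas, I., V. Kontonis, C. Tzamos and N. Zarifis (2020): "Learning halfspaces with Massart noise under structured distributions," arXiv:2002.05632.

Fishburn, P. C., J. C. Lagarias, J. A. Reeds and L. A. Shepp (1990): "Sets uniquely determined by projections on axes I. Continuous case," *SIAM Journal on Applied Mathematics*, 50, 288–306.

Hoeffding, W. (1963): "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, 58, 13–30.

Horowitz, J. L. and S. Lee (2025): "Binary classification with the maximum score model and linear programming," arXiv:2507.19654.

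Kalai, A. T. and R. Sastry (2009): "The Isotron algorithm: High-dimensional isotonic regression," *Conference on Learning Theory*.

Kaufman, R. (1968): "On Hausdorff dimension of projections," *Mathematika*, 15, 153–155.

Kim, J. and D. Pollard (1990): "Cube root asymptotics," *Annals of Statistics*, 18, 191–219.

Komarova, T. (2013): "Binary choice models with discrete regressors: Identification and misspecification," *Journal of Econometrics*, 177, 14–33.

Liu, N., Y. Liu, Y. Sasaki and Y. Wan (2026): "Root-$n$ asymptotically normal maximum score estimation," arXiv:2604.13399.

Manski, C. F. (1988): "Identification of binary response models," *Journal of the American Statistical Association*, 83, 729–738.

Mattila, P. (1995): *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press.

Oberlin, D. M. (2008): "Restricted Radon transforms and projections of planar sets," arXiv:0805.1678.

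Puccetti, G., P. Rigo, B. Wang and R. Wang (2017): "Centers of probability measures without the mean," arXiv:1704.02660.

Rosen, A. M. and T. Ura (2025): "Finite sample inference for the maximum score estimand," *Review of Economic Studies*; arXiv:1903.01511.

Samorodnitsky, G. and M. S. Taqqu (1994): *Stable Non-Gaussian Random Processes*, Chapman and Hall.

Simons, G. (1977): "An unexpected expectation," *Annals of Probability*, 5, 157–158.
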